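\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KN}{\mathbb{KN}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\Ex}{\mathsf{E}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Continuity of Minima at Almost Every Affine Perturbation\\ of $C^{1,\alpha}$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m$ equality constraints and finitely many inequality constraints, all continuous, on a second countable Hausdorff space. Suppose that the equalities are of class $C^{1,\alpha}$, $\alpha>0$, in $m$ real variables. Perturb the right-hand sides, and add a multiple of the $i$th of these variables to the $i$th equality. This paper proves that the feasible set is lower semi-continuous at almost every such perturbation. Hence the conclusions of Berge's maximum theorem hold at almost every feasible perturbation, for all continuous $\KN$-inf-compact objectives at once. The decision space may be infinite-dimensional, and Sard's theorem may fail for the constraints. The result is false for $C^1$ constraints, already for three equalities in $\R^{18}$.
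\end{abstract}

\section{Introduction and Main Results}

Let $\X$ be a space of parameters and $\Y$ a space of decisions, both Hausdorff. Given feasible sets $\Phi(x)\subseteq\Y$, $x\in\X$, and an objective $u$ with values in $\R\cup\{\pm\infty\}$ on the graph of $\Phi$, put
\[
v(x):=\inf_{y\in\Phi(x)}u(x,y),\qquad \Phi^*(x):=\{y\in\Phi(x):u(x,y)=v(x)\},
\]
where $\inf\emptyset=+\infty$. We call $\Phi$ \emph{lower semi-continuous at $x$} if each open set that meets $\Phi(x)$ meets $\Phi(x')$ for all $x'$ near $x$. We call $\Phi^*$ \emph{upper semi-continuous at $x$} if each open set that contains $\Phi^*(x)$ contains $\Phi^*(x')$ for all $x'$ near $x$. A function is \emph{inf-compact} if its sublevel sets are compact.

\begin{definition}[{Feinberg and Kasyanov \cite[Definition 2]{FK}}]
The objective $u$ is \emph{$\KN$-inf-compact on $\Gr_{\{x\}}(\Phi)$} if it is lower semi-continuous at each point $(x,y)$ with $y\in\Phi(x)$, and if, for each net $(x_i,y_i)$ in the graph of $\Phi$ with $x_i\to x$ and $\sup_iu(x_i,y_i)<+\infty$, the net $(y_i)$ has an accumulation point in $\Phi(x)$.
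\end{definition}

Feinberg and Kasyanov \cite{FK} unified two extensions of Berge's maximum theorem \cite{Berge}, due to Feinberg, Kasyanov and Voorneveld \cite{FKV} and to Bonnans and Shapiro \cite[Proposition 4.4]{BS}. We use the following part of their work.

\begin{theorem}[{Local optimum theorem; \cite[Theorems 3--6]{FK}}]\label{th:FK}
Let $v(x)<+\infty$, let $u$ be $\KN$-inf-compact on $\Gr_{\{x\}}(\Phi)$, and let $u$ be upper semi-continuous at $(x,y)$ for all $y\in\Phi^*(x)$. Then $\Phi^*(x)$ is nonempty and compact. Suppose also that
\begin{itemize}
\item[{\rm(L)}] each neighborhood of $\Phi^*(x)$ meets $\Phi(x')$ for all $x'$ near $x$.
\end{itemize}
Then $v$ is continuous at $x$, and $\Phi^*$ is upper semi-continuous at $x$.
\end{theorem}

The assumptions on $u$ can usually be read off the data. Condition (L) cannot, and for nonlinear equality constraints it typically fails at some parameters. Because the theorem is local, one may ask whether (L) holds at \emph{almost every} parameter. This is what is needed when the parameter is random. Category arguments, such as Fort's theorem \cite{Fort51}, give a residual set of good parameters, which may have measure zero.

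Inequality constraints behave well at almost every right-hand side by monotonicity; cf.\ Clarke \cite{Clarke}. For $m$ equalities in $\R^n$, $n\ge m$, the established approach, going back to Spingarn and Rockafellar \cite{SR}, derives a constraint qualification from Sard's theorem \cite{Sard}. It requires data of class $C^{n-m+1}$ or, after Bates \cite{Bates}, $C^{n-m,1}$. Smoothness can be replaced by definability in an o-minimal structure; see Ioffe \cite{Ioffe} and Bolte, Hochart and Pauwels \cite[Section 2]{BHP}. For general data the number of derivatives in Sard's theorem must grow with the dimension (Whitney \cite{Whitney}), and on a Hilbert space even $C^\infty$ is not enough (Kupka \cite{Kupka}).

We show that, for continuity of minima, the dependence on the dimension disappears once one coefficient of each equation is perturbed together with its right-hand side. Let $g,\varphi:\Y\to\R^m$ be continuous, and consider the system
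\begin{equation}\label{eq:sys}
g(y)+a\circ\varphi(y)=b,\qquad (a,b)\in\R^m\times\R^m,
\end{equation}
where $a\circ w:=(a_1w_1,\ldots,a_mw_m)$. Throughout, ``almost every'' and ``null'' refer to Lebesgue measure, denoted by $\meas$.

\begin{definition}\label{def:smooth}
A point $y\in\Y$ is \emph{smooth for $(g,\varphi)$} if there are $\alpha>0$, an $m\times m$ matrix $G$, and a continuous map $\psi$ from a neighborhood of $0\in\R^m$ to $\Y$ such that $\psi(0)=y$ and, as $s\to0$,
\[
\varphi(\psi(s))=\varphi(y)+s+O(|s|^{1+\alpha}),\qquad g(\psi(s))=g(y)+Gs+O(|s|^{1+\alpha}).
\]
\end{definition}

No uniformity in $y$ is required. The basic case is $\Y=T\times\R^m$ with $\varphi(t,z)=z$, where $T$ is any separable metric space. If each $g(t,\cdot)$ has a locally H\"older continuous derivative, then all points are smooth. The variable $t$ may be discrete or infinite-dimensional, or may range over a Cantor set, and $g$ need only be continuous in it.

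The next definition is modeled on Fort's essential fixed points \cite{Fort50}.

\begin{definition}\label{def:ess}
System \eqref{eq:sys} is \emph{stably solvable} in an open set $U\subseteq\Y$ if there are a compact set $C\subseteq U$ and $\varepsilon>0$ such that every continuous $F:C\to\R^m$ with $|F-(g+a\circ\varphi-b)|<\varepsilon$ on $C$ has a zero. A solution is \emph{essential} if \eqref{eq:sys} is stably solvable in each of its open neighborhoods.
\end{definition}

\begin{theorem}[Essential solutions]\label{th:ess}
Let $\Y$ be a second countable Hausdorff space, and let $g,\varphi:\Y\to\R^m$ be continuous. For almost every $(a,b)$, every solution of \eqref{eq:sys} that is smooth for $(g,\varphi)$ is essential.
\end{theorem}

This cannot be obtained from a constraint qualification. In Example~\ref{ex:W} the derivative of the constraint vanishes at a solution for \emph{every} $(a,b)$ in a square. By Example~\ref{ex:frozen}, neither $a$ nor $b$ can be frozen.

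We now add inequalities and a further, arbitrary parameter. Let $\Theta$ be a Hausdorff space, let $l\ge0$, and let $g:\Theta\times\Y\to\R^m$, $h:\Theta\times\Y\to\R^l$, and $\varphi:\Y\to\R^m$ be continuous. Put $\X:=\Theta\times\R^{2m+l}$. For $x=(\theta,\omega)$ with $\omega=(a,b,c)$, let
\begin{equation}\label{eq:Phi}
\Phi(x):=\{y\in\Y:\ g(\theta,y)+a\circ\varphi(y)=b,\ \ h(\theta,y)\le c\}.
\end{equation}
Inequalities between vectors are coordinatewise. We omit $\theta$ when $\Theta$ is a singleton.

\begin{theorem}[Almost everywhere optimum theorem]\label{th:main}
Let $\Y$ be a second countable Hausdorff space, and let $\Phi$ be given by \eqref{eq:Phi}. Fix $\theta\in\Theta$, and suppose that all points of $\Y$ are smooth for $(g(\theta,\cdot),\varphi)$. Then there is a null set $\mathcal N\subset\R^{2m+l}$, independent of the objective, such that the following hold at each $x=(\theta,\omega)$ with $\omega\notin\mathcal N$:
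\begin{itemize}
\item[{\rm(a)}] $\Phi$ is lower semi-continuous at $x$;
\item[{\rm(b)}] if $v(x)<+\infty$, and $u$ is $\KN$-inf-compact on $\Gr_{\{x\}}(\Phi)$ and upper semi-continuous at $(x,y)$ for all $y\in\Phi^*(x)$, then $v$ is continuous at $x$, the set $\Phi^*(x)$ is nonempty and compact, and $\Phi^*$ is upper semi-continuous at $x$.
\end{itemize}
\end{theorem}

The continuity is joint in $(\theta,\omega)$. Taking $\Theta=\{1,2,\ldots,\infty\}$ and $\theta=\infty$, one obtains convergence of minima along sequences of approximating problems, whose constraints need only be continuous. Integrating in $\omega$ gives continuity at \emph{every} $\theta$. For mixed-integer linear problems with random right-hand sides, results of the latter kind are known in stochastic programming; see Schultz \cite{Schultz}.

\begin{corollary}[Continuity of expected minima]\label{cor:E}
Let $\Theta$ be metrizable, let the assumptions of Theorem~\ref{th:main} hold for each $\theta$, and let $\omega$ be a random vector with a density. Suppose that there is an integrable random variable $V$ such that, for each $\theta$, almost surely the assumptions in {\rm(b)} hold at $(\theta,\omega)$ and $|v(\theta,\omega)|\le V$. Then $\theta\mapsto\Ex\,v(\theta,\omega)$ is continuous on $\Theta$.
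\end{corollary}

In infinite dimensions, compactness and continuity usually hold in different topologies. The next corollary covers this case.

\begin{corollary}[Problems in Banach spaces]\label{cor:B}
Let $\Y$ be a separable reflexive Banach space, and let $\varphi_1,\ldots,\varphi_m\in\Y^*$ be linearly independent. Let $g:\Y\to\R^m$ and $h:\Y\to\R^l$ be weakly sequentially continuous, and let $g$ have a locally H\"older continuous derivative. Let $u(x,y)=f(y)$, where $f:\Y\to\R$ is norm continuous, weakly lower semi-continuous, and has bounded sublevel sets. Then, at almost every $\omega$ with $\Phi(\omega)\ne\emptyset$, the function $v$ is continuous and $\Phi^*$ is upper semi-continuous for the weak topology.
\end{corollary}

For equalities in finite dimensions the method also gives a rate.

\begin{theorem}[Modulus of continuity]\label{th:rate}
Let $\Y=\R^n$, $n\ge m$, $l=0$, and $\varphi(y)=(y_1,\ldots,y_m)$. Let $g:\R^n\to\R^m$ be locally of class $C^{1,\alpha}$, where $0<\alpha\le1$. There is $\gamma=\gamma(n,m,\alpha)>0$ such that, for almost every $x=(a,b)$ with $\Phi(x)\neq\emptyset$ and every locally Lipschitz inf-compact objective $f:\R^n\to\R$,
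\[
|v(x')-v(x)|=O\Big(\big(\log(1/|x'-x|)\big)^{-\gamma}\Big)\qquad\text{as }x'\to x.
\]
\end{theorem}

The assumption $\alpha>0$ cannot be removed.

\begin{theorem}[Failure for $C^1$ constraints]\label{th:C1}
Let $\Y=\R^{15}\times\R^3$, $l=0$, and $\varphi(\tau,z)=z$. There are a compactly supported $C^1$ map $g:\Y\to\R^3$, a convex inf-compact $C^1$ objective $f:\Y\to\R$, and a compact set $E\subset\R^6$ of positive measure with the following property. For each $x\in E$ we have $v(x)=0$, while $x$ is a limit of points $x'$ with $1\le v(x')<+\infty$. In particular, at each point of $E$ the function $v$ is discontinuous and $\Phi^*$ is not upper semi-continuous.
\end{theorem}

\begin{remark}
The proofs come from the geometry of lines in the plane. The parameters for which a given $y$ solves \eqref{eq:sys} form a product of $m$ lines, with slopes $\varphi_i(y)$. If $y$ is smooth, a small random step along these lines leads, with high probability, to a system that is stably solvable with a polynomial margin. Thus each bad parameter can be approached through good ones, but only along a thin set whose direction depends on $y$. Lebesgue's density theorem fails for arbitrarily thin sets of this kind (Nikodym \cite{Nikodym}), and the corresponding maximal inequality loses a logarithmic factor (C\'ordoba \cite{Cordoba}). A polynomial margin is what allows us to recover this loss, by averaging over many step lengths.
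\end{remark}

\begin{remark}
We do not know whether Theorem~\ref{th:C1} has an analogue for two equalities, or whether the logarithmic rate in Theorem~\ref{th:rate} can be improved.
\end{remark}

\section{Random Perturbations along Lines}

Fix integers $p,J\ge1$. Let $j_i,\xi_i,\zeta_i$, $i=1,\ldots,m$, be independent, with $j_i$ uniform on $\{J,\ldots,2J-1\}$ and $\xi_i,\zeta_i$ standard normal. Define random vectors $d,e\in\R^m$ and, for $w\in\R^m$, a random step $\Delta_J(w)\in\R^{2m}$ by
\[
d_i:=2^{-j_i}\xi_i,\qquad e_i:=2^{-pJ}\zeta_i,\qquad \Delta_J(w):=(d,\ d\circ w+e).
\]
Let $W\subset\R^m$ be a product of closed intervals of length one. For a nonnegative Borel function $f\in L^2(\R^{2m})$, put
\[
M_Jf(x):=\sup_{w\in W}\Ex\,f(x+\Delta_J(w)).
\]
The density of $\Delta_J(w)$ is a finite mixture of nondegenerate Gaussians. Hence the expectation is continuous in $(x,w)$, and the supremum may be taken over rational $w$.

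The bound in the next lemma does not depend on $J$. Its proof uses the standard Fourier approach to Kakeya-type maximal functions; see Bourgain \cite{Bourgain}. The closest estimate known to us is Demeter's bound of order $\log N$ for singular integrals along $N$ directions in the plane \cite{Demeter}.

\begin{lemma}\label{lm:max}
$\|M_Jf\|_2\le(2p+4)^m\|f\|_2$.
\end{lemma}

\begin{proof}
The pairs $(d_i,e_i)$ are independent. So the expectation is a composition of $m$ positive operators, of which the $i$th acts in the variables $(a_i,b_i)$ and depends only on $w_i$. Therefore $M_J$ is dominated by a composition of $m$ planar maximal operators. By Tonelli's theorem, it suffices to consider $m=1$.

Let $\Gamma(r):=\exp(-r^2/2)$. In the variables $(s,t)$ dual to $(a,b)$, the operator $f\mapsto\Ex f(\cdot+\Delta_J(w))$ has the Fourier multiplier
\[
\frac1J\sum_{j=J}^{2J-1}\mu_j,\qquad \mu_j(s,t,w):=\Gamma\big(2^{-j}(s+wt)\big)\,\Gamma(2^{-pJ}t).
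\]
Write $\sum_j\mu_j=\sum_j\mu_j^0+\sum_{k\ge1}\nu_k$, where
\[
\mu_j^0:=\mu_j\mathbf 1\{|t|\le2^j\},\qquad \nu_k:=\sum_{j=J}^{2J-1}\mu_j\mathbf 1\{2^{j+k-1}<|t|\le2^{j+k}\}.
\]
Let $F_j^0(x,w)$ and $F_k(x,w)$ be the results of applying these multipliers to $f$. They are given by absolutely convergent Fourier integrals and are $C^1$ in $w$. By dominated convergence, their sum equals $J\,\Ex f(x+\Delta_J(w))$ at every $(x,w)$.

We have $|\mu^0_j|\le1$ and $|\partial_w\mu_j^0|\le1$. The inequality $\sup_W|F|^2\le\int_W(|F|^2+2|F||F'|)$ and Plancherel's theorem give
\[
\big\|\sup_{w\in W}|F_j^0(\cdot,w)|\big\|_2\le\sqrt3\,\|f\|_2.
\]

For given $k$ and $t$, at most one $j$ contributes to $\nu_k$. For this $j$ we have $2^{k-1}<2^{-j}|t|\le2^k$ and $\Gamma(2^{-pJ}t)\le\Gamma_k:=\Gamma(2^{k-pJ})$. Since $\int\Gamma^2=\sqrt\pi$ and $\int(\Gamma')^2=\sqrt\pi/2$,
\[
\int_\R|\nu_k|^2\,dw\le\sqrt\pi\,2^{1-k}\Gamma_k^2,\qquad \int_\R|\partial_w\nu_k|^2\,dw\le\sqrt\pi\,2^{k-1}\Gamma_k^2
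\]
for all $(s,t)$. Apply the inequality $\sup_\R|F|^2\le2\|F\|_2\|F'\|_2$ in $w$, the Cauchy--Schwarz inequality in $x$, and Plancherel's theorem. This gives
\[
\big\|\sup_{w\in\R}|F_k(\cdot,w)|\big\|_2^2\le2\sqrt\pi\,\Gamma_k^2\|f\|_2^2\le4\Gamma_k^2\|f\|_2^2.
\]
Finally, $\sum_{k\ge1}\Gamma_k\le pJ+1$. Hence $J\|M_Jf\|_2\le\big(\sqrt3J+2(pJ+1)\big)\|f\|_2$.
\end{proof}

\begin{lemma}\label{lm:zero}
For each $\alpha\in(0,1]$ there is an integer $p=p(m,\alpha)\ge2$ with the following property. For each $C_0>0$ there is $J_0$ such that, if $J\ge J_0$ and $G$ is an $m\times m$ matrix with $\|G\|\le C_0$, then with probability at least $1/2$ both of the following hold:
\begin{itemize}
\item[{\rm(i)}] $|d|\le J2^{-J}$ and $|e|\le J2^{-pJ}$;
\item[{\rm(ii)}] every continuous map $F$ from the ball $\{|s|\le2^{-J}\}\subset\R^m$ to $\R^m$ has a zero, provided that on this ball
\begin{equation}\label{eq:F}
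|F(s)-(G+\diag d)s+e|\le C_0\big(|s|^{1+\alpha}+2^{-pJ}\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $q:=3m+1$, $q':=\lceil(q+1)/\alpha\rceil$, and $p:=q+q'+1$. The probability of (i) tends to one as $J\to\infty$.

Let $H:=G+\diag d$, and let $D_i$ be its $i$th leading principal minor, with $D_0:=1$. Both $D_{i-1}$ and $D_i-d_iD_{i-1}$ depend only on $d_1,\ldots,d_{i-1}$. The density of $d_i$ is at most $2^{2J}$. Conditioning on $d_1,\ldots,d_{i-1}$, we see that $|D_i|<2^{-3J}|D_{i-1}|$ with probability at most $2^{1-J}$. So, for large $J$, with probability at least $1/2$ we have (i) and $|\det H|\ge2^{-3mJ}$.

On this event, $\|H^{-1}\|\le\|H\|^{m-1}/|\det H|\le2^{qJ}$ for large $J$. Put $r:=2^{-q'J}$. If \eqref{eq:F} holds and $|s|\le r$, then
\[
|s-H^{-1}F(s)|\le2^{qJ}\big((J+C_0)2^{-pJ}+C_0r^{1+\alpha}\big)\le(J+2C_0)2^{-J}r\le r
\]
for large $J$. By Brouwer's theorem, $s\mapsto s-H^{-1}F(s)$ has a fixed point, which is a zero of $F$.
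\end{proof}

\section{Proofs of the Main Results}

Theorems~\ref{th:ess}--\ref{th:rate} and the two corollaries are proved here. Theorem~\ref{th:C1} is proved in Section~\ref{s:ex}.

\begin{proof}[Proof of Theorem~\ref{th:ess}]
Let $U$ belong to a countable base of $\Y$. Let $O$ be the set of $x=(a,b)$ for which \eqref{eq:sys} is stably solvable in $U$. This set is open, because $\varphi$ is bounded on compact sets.

Fix a rational $\alpha\in(0,1]$, an integer $N$, and a unit cube $W$ of the integer grid. Let $E$ be the set of $x\notin O$ with $|x|<N$ for which \eqref{eq:sys} has a solution $y\in U$ that is smooth with exponent $\alpha$ and satisfies $\varphi(y)\in W$. Every parameter with a smooth inessential solution belongs to one of these countably many sets. So it suffices to show that $E$ is null. Take $p$ from Lemma~\ref{lm:zero}.

Let $x\in E$. Take the corresponding $y$, $\psi$, and $G$, and put $w:=\varphi(y)$. For $(a',b')=x+\Delta_J(w)$ with $|d|\le1$,
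\begin{equation}\label{eq:res}
g(\psi(s))+a'\circ\varphi(\psi(s))-b'=(G+\diag a+\diag d)s-e+O(|s|^{1+\alpha}),
\end{equation}
with a constant independent of $J$, $d$, and $e$. For large $J$, the compact set $C:=\psi(\{|s|\le2^{-J}\})$ lies in $U$. If a continuous map $F:C\to\R^m$ is within $2^{-pJ}$ of $g+a'\circ\varphi-b'$, then $F\circ\psi$ satisfies \eqref{eq:F}, with $G+\diag a$ in place of $G$ and with $C_0$ independent of $J$. By Lemma~\ref{lm:zero}, for all large $J$, with probability at least $1/2$,
\[
x+\Delta_J(w)\in O\qquad\text{and}\qquad|\Delta_J(w)|\le(2+|w|)J2^{-J}.
\]

Let $O':=O\cap\{|x|<N\}$, let $K\subseteq O'$ be compact, and let $f$ be the indicator of $O'\setminus K$. Each $x\in E$ has a neighborhood that lies in $\{|x|<N\}$ and misses $K$. Therefore $\liminf_JM_Jf\ge1/2$ on $E$. By Fatou's lemma and Lemma~\ref{lm:max}, the outer measure of $E$ is at most
\[
4\liminf_{J\to\infty}\|M_Jf\|_2^2\le4(2p+4)^{2m}\meas(O'\setminus K).
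\]
The right-hand side can be made arbitrarily small by the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal N_0\subset\R^{2m}$ be the null set given by Theorem~\ref{th:ess} for $(g(\theta,\cdot),\varphi)$. Let $\Phi^<$ be defined as in \eqref{eq:Phi}, but with all inequalities strict. We first prove:
\begin{itemize}
\item[$(*)$] if $(a,b)\notin\mathcal N_0$, then $\Phi^<$ is lower semi-continuous at $x=(\theta,a,b,c)$ for every $c$.
\end{itemize}
Let an open set $U$ meet $\Phi^<(x)$. Then the equations are stably solvable in $U\cap\{h(\theta,\cdot)<c\}$. Take $C$ and $\varepsilon$ as in Definition~\ref{def:ess}. Since $C$ is compact, for all $x'=(\theta',a',b',c')$ near $x$ we have $h(\theta',\cdot)<c'$ on $C$, and $g(\theta',\cdot)+a'\circ\varphi-b'$ is within $\varepsilon$ of $g(\theta,\cdot)+a\circ\varphi-b$ on $C$. Hence $\Phi^<(x')$ meets $C\subseteq U$, which proves $(*)$.

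Let $(U_n)$ be a countable base of $\Y$, and let $\iota:=(0,0,(1,\ldots,1))\in\R^{2m+l}$. Let $O_n$ be the interior of $\{\omega:\Phi^<(\theta,\omega)\cap U_n\ne\emptyset\}$. Then $O_n+t\iota\subseteq O_n$ for $t>0$. The Borel set
\[
\mathcal N_n:=\{\omega\notin O_n:\ \omega+t\iota\in O_n\text{ for all rational }t>0\}
\]
is empty if $l=0$. Otherwise it meets each line parallel to $\iota$ in at most one point. Thus $\mathcal N:=(\mathcal N_0\times\R^l)\cup\bigcup_{n\ge1}\mathcal N_n$ is null.

Let $\omega\notin\mathcal N$, and let $\Phi(\theta,\omega)$ meet $U_n$. For each $t>0$ the set $\Phi^<(\theta,\omega+t\iota)$ meets $U_n$, so $\omega+t\iota\in O_n$ by $(*)$. Since $\omega\notin\mathcal N_n$, we get $\omega\in O_n$. By $(*)$ again, $\Phi(x')$ meets $U_n$ for all $x'$ near $(\theta,\omega)$. This proves (a).

Under the assumptions of (b), part (a) shows that $\Phi$ has nonempty values near $x$. Apply Theorem~\ref{th:FK} on such a neighborhood. The set $\Phi^*(x)\subseteq\Phi(x)$ is nonempty, so (a) implies (L), and (b) follows.
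\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:E}]
For each $\theta$, the function $v$ is almost surely continuous at $(\theta,\omega)$. In particular, $v(\theta,\cdot)$ is measurable for the completed distribution of $\omega$. If $\theta_n\to\theta$, then $v(\theta_n,\omega)\to v(\theta,\omega)$ almost surely, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
Choose $y^1,\ldots,y^m\in\Y$ biorthogonal to $\varphi_1,\ldots,\varphi_m$. The maps $\psi(s)=y+\sum_is_iy^i$ show that all points are smooth. By Theorem~\ref{th:main}(a), $\Phi$ is lower semi-continuous for the norm topology at almost every $\omega$. Fix such an $\omega$ with $\Phi(\omega)\ne\emptyset$. Then $\Phi$ has nonempty values near $\omega$, and $v$ is upper semi-continuous at $\omega$ because $f$ is norm continuous.

Now give $\Y$ its weak topology. The sublevel sets of $f$ are compact and metrizable, so $g$, $h$, and $\varphi$ are continuous on them. Hence $u$ is $\KN$-inf-compact on $\Gr_{\{\omega\}}(\Phi)$. This property implies that $v$ is lower semi-continuous at $\omega$ \cite[Theorem 3]{FK}. Together with continuity and finiteness of $v$ at $\omega$, it implies that $\Phi^*$ is upper semi-continuous at $\omega$ \cite[Theorem 5]{FK}.
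\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Take $p$ from Lemma~\ref{lm:zero}. Put $J_k:=(2p)^k$ and $\varepsilon_k:=2^{-J_k/2}$, so that $\varepsilon_{k+1}=2^{-pJ_k}$. Fix an integer $N$. Below, constants may depend on $N$ and $g$. Let $Q\subseteq[-N,N]^n$ be a closed dyadic cube of side $r=2^{-i}$, with $i$ large. Let $H(\rho)$ be the closed set of parameters $x$ for which $\Phi(x)$ has a point at distance at most $\rho$ from $Q$. Consider the decreasing compact sets
\[
E_k(Q):=\big\{x:\ |x|\le N+\varepsilon_k,\ \ \dist(x,H(\varepsilon_k))\le\varepsilon_k,\ \ \dist(x,\R^{2m}\setminus H(r))\le\varepsilon_k\big\}.
\]

Suppose that $\varepsilon_k\le r$ and $x\in E_{k+1}(Q)$. Choose $x_0$ and $y\in\Phi(x_0)$ with $|x-x_0|\le\varepsilon_{k+1}$ and $\dist(y,Q)\le\varepsilon_{k+1}$. The point $w:=\varphi(y)$ lies in a unit cube $W$ that depends only on $Q$. Put $x':=x+\Delta_{J_k}(w)$ and $\psi(s):=y+(s,0)$. For all parameters within $2\varepsilon_{k+1}$ of $x'$, expansion \eqref{eq:res} at $(x_0,y)$ holds with an additional error $O(2^{-pJ_k})$, and all constants are uniform.

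By Lemma~\ref{lm:zero}, with probability at least $1/2$ all these parameters lie in
\[
H(\varepsilon_{k+1}+2^{-J_k})\subseteq H(\varepsilon_k)\subseteq H(r),
\]
and $|x'-x|\le\varepsilon_k-\varepsilon_{k+1}$. In this case $x'\in E_k(Q)\setminus E_{k+1}(Q)$. Lemma~\ref{lm:max} gives
\[
\meas E_{k+1}(Q)\le4(2p+4)^{2m}\meas\big(E_k(Q)\setminus E_{k+1}(Q)\big).
\]
Hence $\meas E_{k+1}(Q)\le(2p)^{-\kappa}\meas E_k(Q)$ for some $\kappa=\kappa(m,\alpha)>0$. The first $k$ with $\varepsilon_k\le r$ satisfies $J_k\le4pi$. Therefore $\meas E_k(Q)=O((i/J_k)^\kappa)$ whenever $\varepsilon_k\le r$.

Put $\gamma:=\kappa/(n+1)$, and let $k(i)$ be the first $k$ with $J_k\ge2^{i/\gamma}$. The union of the sets $E_{k(i)}(Q)$ over the $O(2^{in})$ cubes of side $2^{-i}$ has measure $O(i^\kappa2^{-i})$. By the Borel--Cantelli lemma, almost every $x$ with $|x|\le N$ avoids this union for all large $i$.

Take such $x$ and $i$, and let $|x'-x|\le\varepsilon_{k(i)}$. If $\Phi(x)$ or $\Phi(x')$ meets $Q$, then $x$ satisfies the first two conditions defining $E_{k(i)}(Q)$. It therefore violates the third, so $x,x'\in H(2^{-i})$. Since $\log_2(1/\varepsilon_{k(i)})\le p2^{i/\gamma}$, every point of $[-N,N]^n$ that belongs to one of the sets $\Phi(x)$, $\Phi(x')$ is within $O((\log(1/|x'-x|))^{-\gamma})$ of the other.

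For almost every $x$ this holds for all $N\ge|x|$. By Theorem~\ref{th:main}(b), after a further null set is removed, the minimizers for all $x'$ near a feasible $x$ exist and lie in one bounded set. The estimate for $v$ follows, since $f$ is Lipschitz on bounded sets.
\end{proof}

\section{Examples and Counterexamples}\label{s:ex}

The first example shows that the assumptions of Theorem~\ref{th:ess} do not make the constraints regular at almost every parameter.

\begin{example}\label{ex:W}
For each $k\ge1$, Whitney \cite{Whitney} constructed a $C^k$ function $P$ on $T=\R^{k+1}$ whose critical values contain an interval, say $[0,1]$. Kupka \cite{Kupka} constructed such a function of class $C^\infty$ on $T=\ell_2$. In either case, let
\[
\Y=T\times T\times\R,\qquad \varphi(t,t',z)=z,\qquad g(t,t',z)=P(t)-P(t')z.
\]
All points are smooth. Given $(a,b)\in[0,1]^2$, choose critical points $t,t'$ with $P(t)=b$ and $P(t')=a$. For every $z$, the point $(t,t',z)$ solves \eqref{eq:sys}, and the derivative of $g+a\varphi$ vanishes there. By Theorem~\ref{th:ess}, these degenerate solutions are nevertheless essential for almost all $(a,b)$.\hfill$\Box$
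\end{example}

The second example shows that both parameters are needed.

\begin{example}\label{ex:frozen}
Let $T\subset\R$ be compact, nowhere dense, and of positive measure. Let $\Y=T\times\R$ and $\varphi(t,z)=z$. Take $g(t,z)=t$ and fix $a=0$. Then the feasible set is nonempty exactly when $b\in T$, so it is not lower semi-continuous at any $b\in T$.

Now take $g(t,z)=-tz$ and fix $b=0$. The equation becomes $(a-t)z=0$, and it has a solution with $z\ne0$ exactly when $a\in T$. Lower semi-continuity fails at every $a\in T$.\hfill$\Box$
\end{example}

The counterexample for $C^1$ constraints combines two known devices. One is the digit construction of Besicovitch sets, as in Sawyer \cite{Sawyer} and Keich \cite{Keich}. The other is the use of nested bump functions, as in Kaufman \cite{Kaufman}. Steps 1--3 build a family of affine pieces that approach a solution for every parameter in a box, although for most parameters no piece contains one. Steps 4 and 5 assemble these pieces into a $C^1$ map.

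\begin{proof}[Proof of Theorem~\ref{th:C1}]
Choose $1$-periodic functions $\rho_1,\rho_2,\rho_3$ from $\R$ onto $[-1,1]$, with a common Lipschitz constant $\Lambda$, such that the four sets $\supp\rho_1$, $\supp\rho_2$, $\supp\rho_3$, $\mathbb Z$ are pairwise disjoint. Fix a power of two $K$ with $\ln K\ge4\Lambda$. Fix $c>0$ such that no closed interval of length $\log_K(1+c)$ meets two of the four sets.

Let $j_0$ be a sufficiently large integer. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $j_0$, on the index $k$, or on the digits introduced below. Put $k_0:=K^{j_0}$, $\delta_j:=K^{-3j}$, and $I:=[0,\delta_{j_0}]$. For integers $k\ge k_0$, put
\[
j(k):=\lfloor\log_Kk\rfloor,\qquad r_k:=4^{k_0-k},\qquad\lambda_k:=r_k\sqrt k,\qquad R_k:=r_kk.
\]
Then $k^{-3}\le\delta_{j(k)}\lesssim k^{-3}$ and $R_{k+1}\le0.3R_k$.

\smallskip
\emph{Step 1: one equation.} Fix $i\in\{1,2,3\}$ and write $\rho=\rho_i$. The objects in Steps 1 and 2 depend on $i$. A \emph{code} $t$ consists of digits $\epsilon_k\in\{0,1,2,3\}$, $k\ge k_0$, and $\eta_n\in\{0,1\}$, $n\ge1$. Codes form a compact space in the product topology.

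Let $A(t):=\delta_{j_0}\sum_n\eta_n2^{-n}$. For $j\ge j_0$, let $A_j(t)$ be the partial sum over those $n$ for which $\delta_{j_0}2^{-n}\ge\delta_j$. Then $A_j$ is a multiple of $\delta_j$, it determines $A_{j_0}=0,\ldots,A_{j-1}$, and $A_j\le A_{j+1}\le A\le A_j+\delta_j$. For $s\in I$, define
\[
\sigma_k:=\frac{\rho(\log_Kk)}{2\delta_{j(k)}},\qquad q_k(t,s):=\lambda_k\big(1+\sigma_k(s-A_{j(k)}(t))\big),
\]
\[
\beta_k(t,s):=\sum_{k_0\le n<k}\epsilon_nq_n(t,s),\qquad Z_k(t):=\sum_{k_0\le n<k}\epsilon_n\lambda_n\sigma_n.
\]
Let $\beta$ and $Z$ be the uniform limits as $k\to\infty$. The functions $\beta_k$ and $\beta$ are affine in $s$, with slopes $Z_k$ and $Z$. Since $|\sigma_n|\le n^3$,
\begin{equation}\label{eq:tail}
|s-A_{j(k)}|\le4\delta_{j(k)-2}\quad\Longrightarrow\quad\sum_{n\ge k}|q_n(t,s)|\lesssim\sum_{n\ge k}\lambda_n(n/k)^3\lesssim\lambda_k.
\end{equation}

Put $B(t):=\beta(t,A(t))$. We claim that the pairs $(A(t),B(t))$ cover $I\times[0,1]$. Fix the digits $\eta_n$, and let $u_k:=q_k(t,A(t))$, which does not depend on the other digits. We have $u_k/\lambda_k\ge1/2$. Since $\rho$ vanishes on $\mathbb Z$, consecutive values of $u_k/\lambda_k$ differ by at most $\Lambda/(2k\ln K)\le1/(8k)$. Therefore
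\[
4u_{k+1}/u_k\ge(1+1/k)^{1/2}\big(1-1/(4k)\big)\ge1,
\]
and so $u_k\le3\sum_{n>k}u_n$. The greedy algorithm then represents each number in $[0,3\sum_ku_k]\supseteq[0,1]$ as $\sum_k\epsilon_ku_k$. This proves the claim.

Define the affine pieces $L_k(t,z):=\beta_k(t,A_{j(k)})-A_{j(k)}z$, $z\in\R$. Then $L_{k_0}=0$ and
\begin{align}
L_k(t,z)+sz&=\beta_k(t,s)+(s-A_{j(k)})(z-Z_k)\label{eq:L1}\\
&=\beta(t,s)+(s-A_{j(k)})(z-Z)+O(\lambda_k).\label{eq:L2}
\end{align}
The error in \eqref{eq:L2} is $(\beta_k-\beta)(t,A_{j(k)})$, which is bounded by \eqref{eq:tail}. Let $|z-Z(t)|\le2R_k$. Applying \eqref{eq:L2} with $s=A(t)$, and then with any $s\in I$, we obtain
\begin{equation}\label{eq:L3}
|L_{k+1}(t,z)-L_k(t,z)|\lesssim\lambda_k,\qquad|L_n(t,z)+sz-\beta(t,s)|\le R_k\quad(n=k,k+1).
\end{equation}

\smallskip
\emph{Step 2: removing distant slopes.} Let $\mathcal F_i$ be the $\sigma$-compact set of $(s,\zeta)\in I\times\R$ such that, for some $j\ge j_0$ and some code $t$,
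\begin{equation}\label{eq:Fi}
2\delta_j\le|s-A_j(t)|\le3\delta_{j-1},\qquad|\zeta-\beta(t,s)|\le R_{K^{j+1}}.
\end{equation}
We show that, for each $s$, the section of $\mathcal F_i$ has measure $O(k_0^{-1/2})$.

Fix $s$ and $j$. There are $O(1)$ possible values of $A_j$. Fix one, and put $\xi:=(s-A_j)/(2\delta_j)$, so that $1\le|\xi|\lesssim1$. Choose a real $\kappa\in(K^j,K^{j+1})$ with $\rho(\log_K\kappa)=-1/\xi$, and put $k:=\lceil\kappa\rceil$. For $k\le n<K^{j+1}$,
\[
|q_n(t,s)|=\lambda_n|\xi|\,|\rho(\log_Kn)-\rho(\log_K\kappa)|\lesssim\lambda_n(n-k+1)/k.
\]
The sum of these terms is $O(\lambda_k/k)$. By \eqref{eq:tail}, the terms with $n\ge K^{j+1}$ have sum $O(R_{K^{j+1}})$. Also $R_{K^{j+1}}\lesssim\lambda_k/k$, because $K^{j+1}>(1+c)\kappa$.

So every $\zeta$ in \eqref{eq:Fi} is within $O(\lambda_k/k)$ of $\beta_k(t,s)$, which takes at most $1/r_k$ values. These $\zeta$ form a set of measure $O(k^{-1/2})=O(K^{-j/2})$. Summing over $j\ge j_0$ gives the stated bound.

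For $(s,\zeta)\in(I\times\R)\setminus\mathcal F_i$, every code $t$, and every $k\ge k_0$,
\begin{equation}\label{eq:near}
|\zeta-\beta(t,s)|\le R_k\quad\Longrightarrow\quad|s-A_{j(k)}(t)|\le3\delta_{j(k)-1}.
\end{equation}
Indeed, $|s-A_j|\le3\delta_{j-1}$ holds for $j=j_0$. If it holds for some $j<j(k)$, then $R_k\le R_{K^{j+1}}$, and the failure of \eqref{eq:Fi} gives $|s-A_j|<2\delta_j$. Hence $|s-A_{j+1}|\le3\delta_j$.

\smallskip
\emph{Step 3: three equations.} For a triple of codes $\mathbf t=(t^1,t^2,t^3)$, define $A(\mathbf t)$, $B(\mathbf t)$, $Z(\mathbf t)$, $Z_k(\mathbf t)$, $\beta(\mathbf t,a)$, and $L_k(\mathbf t,z)$ in $\R^3$ coordinatewise, using $\rho_i$ in coordinate $i$. Let $\mathcal B:=I^3\times[0,1]^3$. Let $\mathcal F$ be the set of $(a,b)\in\mathcal B$ with $(a_i,b_i)\in\mathcal F_i$ for some $i$. Let $\mathcal D_k$ be the compact set of $(a,b)\in\mathcal B$ such that
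\begin{equation}\label{eq:Dk}
b=(1-\mu)L_k(\mathbf t,z)+\mu L_{k+1}(\mathbf t,z)+a\circ z
\end{equation}
for some $\mathbf t$, some $\mu\in[0,1]$, and some $z$ with $|z-Z(\mathbf t)|_\infty\le2R_k$.

Fix $a$ and $k$, and let $(a,b)\in\mathcal D_k\setminus\mathcal F$. By \eqref{eq:L3} and \eqref{eq:near}, $|a_i-A_{j(k)}(t^i)|\le3\delta_{j(k)-1}$ for each $i$. In particular, both $A_{j(k)}(t^i)$ and $A_{j(k+1)}(t^i)$ are within $O(k^{-3})$ of $a_i$.

By the choice of $c$, there are two indices $i$, depending only on $k$, for which $\sigma_n=0$ whenever $k\le n\le(1+c)k$. For these indices, $Z_{k+1}=Z_k$ and $|Z-Z_k|\le3\sum_{n>(1+c)k}\lambda_nn^3\le r_k$. So \eqref{eq:L1} gives
\[
b_i=\beta_k(t^i,a_i)+\mu\,\epsilon^i_kq_k(t^i,a_i)+O(k^{-3}R_k).
\]
There are $O(1)$ choices of $A_{j(k)}(t^i)$ and $4/r_k$ choices of the digits $\epsilon^i_{k_0},\ldots,\epsilon^i_k$. Also $|q_k|\lesssim\lambda_k$ by \eqref{eq:tail}. Hence these two coordinates of $b$ lie within $O(k^{-3}R_k)$ of one of $O(r_k^{-2})$ plane segments of length $O(\lambda_k)$. The remaining coordinate lies in $[0,1]$. Thus the section of $\mathcal D_k\setminus\mathcal F$ at $a$ has measure
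\[
O(r_k^{-2}\lambda_kk^{-3}R_k)=O(k^{-3/2}).
\]

Consider the Borel set
\[
\mathcal D:=\mathcal F\cup\bigcup_{k\ge k_0}\mathcal D_k\cup\{(a,b)\in\mathcal B:\ b_1\le4k_0^{-2}\ \text{ or }\ a_1a_2a_3=0\}.
\]
By Fubini's theorem, $\meas\mathcal D\lesssim k_0^{-1/2}\meas\mathcal B$. For large $j_0$, the set $\mathcal B\setminus\mathcal D$ therefore has positive measure. Choose a countable dense subset $S$ of it, and a compact set $E\subseteq\mathcal B\setminus(\mathcal D\cup S)$ of positive measure. Let $\mathcal T$ be the compact set of triples $\mathbf t$ with $(A(\mathbf t),B(\mathbf t))\in E$. By Step 1, each point of $E$ arises from some $\mathbf t\in\mathcal T$.

\smallskip
\emph{Step 4: the map $g$.} For $k\ge k_0$, the $k$th \emph{block} of $\mathbf t$ consists of the digits $\epsilon_{2k-k_0}$, $\epsilon_{2k-k_0+1}$, and $\eta_{k-k_0+1}$ of its three codes. A block has $2^{15}$ possible values, so we identify it with a vector $e_k\in\{-1,1\}^{15}$. A \emph{node of level $k$} is a sequence $\nu=(e_{k_0},\ldots,e_k)$ of blocks of some $\mathbf t\in\mathcal T$.

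A node of level $k$ determines $Z_{2k-k_0}(\mathbf t)$. It also determines $A_j$ for $j=j(k+1)$, since this requires $3(j-j_0)\log_2K\le K^j-k_0\le k-k_0+1$ digits $\eta_n$. Hence it determines $L_k$ and $L_{k+1}$, which we write as $L_k(\nu,z)$ and $L_{k+1}(\nu,z)$.

If $n\ge2k-k_0$ and $\sigma_n\ne0$, then $n>(1+c)k_0$, so $n-k\ge(n-k_0)/2\ge c'n$ with $c':=c/(2+2c)$. Consequently, for large $j_0$,
\begin{equation}\label{eq:Z}
|Z(\mathbf t)-Z_{2k-k_0}(\mathbf t)|_\infty\le3r_k\sum_{n\ge k_0}4^{-c'n}n^{7/2}\le r_k.
\end{equation}
Associate with $\nu$ the point and the cube
\[
y_\nu:=\Big(\sum_{n=k_0}^k2R_ne_n,\ Z_{2k-k_0}(\mathbf t)\Big)\in\R^{15}\times\R^3,\qquad Q_\nu:=y_\nu+[-R_k,R_k]^{18}.
\]
Cubes of nodes that differ only in the last block are disjoint. If a node $\nu'$ of level $k+1$ extends $\nu$, then $|y_{\nu'}-y_\nu|_\infty\le2R_{k+1}$ by \eqref{eq:Z}. So $Q_{\nu'}$ lies in the inner cube $y_\nu+[-0.9R_k,0.9R_k]^{18}$. It follows that all cubes of one level are disjoint. Every cube lies in $Q:=[-3k_0,3k_0]^{18}$. By \eqref{eq:Z}, $|z-Z(\mathbf t)|_\infty\le2R_k$ for $(\tau,z)\in Q_\nu$ and every $\mathbf t$ extending $\nu$.

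Fix a smooth function $\chi:\R^{18}\to[0,1]$, supported in $(-1,1)^{18}$ and equal to one on $[-0.9,0.9]^{18}$. For $y=(\tau,z)$, define
\[
g(y):=\sum_{k\ge k_0}\ \sum_{\nu\text{ of level }k}\chi\Big(\frac{y-y_\nu}{R_k}\Big)\big(L_{k+1}(\nu,z)-L_k(\nu,z)\big).
\]
The series converges uniformly by \eqref{eq:L3}. Differentiate it term by term. The terms in which $L_{k+1}-L_k$ is differentiated contribute $O(k^{-3})$ at level $k$. The terms in which $\chi$ is differentiated are $O(\lambda_k/R_k)=O(k^{-1/2})$. At each point at most one of the latter is nonzero, over all levels, because the gradient of the cutoff vanishes on the inner cube. Hence the differentiated series converges uniformly. Thus $g$ is of class $C^1$, with support in $Q$.

\smallskip
\emph{Step 5: the solutions.} Each $\mathbf t\in\mathcal T$ determines a nested sequence of cubes. Their common point $y_{\mathbf t}$ has $z$-component $Z(\mathbf t)$. At this point the series telescopes, and \eqref{eq:L2} gives
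\begin{equation}\label{eq:tip}
g(y_{\mathbf t})+a\circ\varphi(y_{\mathbf t})=\beta(\mathbf t,a),\qquad a\in I^3.
\end{equation}
Taking $a=A(\mathbf t)$, we see that \eqref{eq:sys} has a solution in $Q$ for every $(a,b)\in E$.

Now let $(a,b)\in S$, and suppose that $y=(\tau,z)\in[-4k_0,4k_0]^{18}$ solves \eqref{eq:sys}. There are three cases.
\begin{itemize}
\item If $y$ lies in no cube, then $g(y)=0$. So $b_1=a_1z_1\le4k_0^{-2}$, and $(a,b)\in\mathcal D$.
\item If the last cube containing $y$ has level $k$, then the series telescopes to $(1-\mu)L_k+\mu L_{k+1}$ with $\mu\in[0,1]$. So \eqref{eq:Dk} holds, and $(a,b)\in\mathcal D$.
\item If $y$ lies in cubes of all levels, then $y=y_{\mathbf t}$ for some $\mathbf t\in\mathcal T$, because $\mathcal T$ is closed. By \eqref{eq:tip}, $b=\beta(\mathbf t,a)$. Since $(a,b)\notin\mathcal F$, implication \eqref{eq:near} applies for every $k$ and gives $a=A(\mathbf t)$. Hence $b=B(\mathbf t)$, and $(a,b)\in E$.
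\end{itemize}
Each case is impossible, since $S$ misses $\mathcal D\cup E$.

Let $f(y):=\dist(y,Q)^2$. Then $v=0$ on $E$ and $v\ge1$ on $S$. For $(a,b)\in S$, the point $(\tau,z)$ with $z_i=b_i/a_i$ and $|\tau|$ large is feasible, so the minimum is finite and attained. Every point of $E$ is a limit of points of $S$. Finally, the open set $\{f<1\}$ contains $\Phi^*(x)$ for $x\in E$ and misses the nonempty set $\Phi^*(x')$ for $x'\in S$.
\end{proof}

\end{document}
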